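\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Which Markov chains are heat-bath chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dyer, Greenhill and Ullrich defined heat-bath chains on an arbitrary finite
state space and showed that their eigenvalues are nonnegative. We study the
converse problem of recognising a heat-bath chain from its transition matrix.
We prove that a chain which seldom holds is close to a heat-bath chain if and
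only if one step of the chain extends, approximately, to an exchangeable
sequence of logarithmic length with suitably bounded conditional densities.
This is a linear programming condition, and the logarithmic length is
necessary. The main tool is a construction which removes auxiliary variables
from a sampler. It shows, for example, that the Swendsen--Wang chain on a graph
of bounded degree is exponentially close to a heat-bath chain. We also
characterise, up to arbitrarily little laziness, the heat-bath chains whose
individual transitions are unlikely. Some error is unavoidable: exact
recognition is NP-complete, and the heat-bath chains have no semidefinite
description of polynomial size.
\end{abstract}

\section{Definitions and results}\label{s:results}

Let $\Omega$ be a set of $N$ states, with a positive probability distribution
$\pi$. For a nonempty set $B\subseteq\Omega$, define the matrix
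\[ P_B(x,y)=\frac{\pi(y)}{\pi(B)}\,\one(x,y\in B).\]
The following is equivalent to the definition of Dyer, Greenhill and
Ullrich~\cite{DGU}.

\begin{definition}
A transition matrix $P$ is a \emph{heat-bath chain} if
$P=\E\sum_{B\in\Pi}P_B$ for some random partition $\Pi$ of $\Omega$.
\hfill$\diamond$
\end{definition}

So a step consists of drawing $\Pi$, without looking at the current state, and
resampling the state from $\pi$ within its block. Such a chain is an average of
orthogonal projections. This rules out negative
eigenvalues~\cite[Lemma~1.2]{DGU}, and it is also the starting point of the
recent analysis of the swap chain by Fu, Qin and Wang~\cite{FQW}. Our aim is to
decide, from $P$ alone, whether a suitable random partition exists. The
eigenvalues do not come close to deciding this
(Proposition~\ref{p:psd}).

Unless stated otherwise, all chains are reversible with respect to $\pi$. The
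\emph{stationary pair} of $P$ is the pair $(X,Y)$ with law $\pi(x)P(x,y)$. Let
$d(P,Q)$ be the total variation distance between the stationary pairs of $P$
and $Q$, and put
\begin{align*}
\dist(P)&=\min\{d(P,H): H\text{ is a heat-bath chain}\},\\
h(P)&=\Pr(X=Y),\\
\kappa(P)&=\max\{\pi(y)/\pi(x): P(x,y)>0\}.
\end{align*}
Thus $h(P)$ is the mean holding probability. We have $\kappa(P)\geq1$, with
equality when $\pi$ is uniform.

A heat-bath chain can resample the same block many times. The next definition
records what is seen when it does so, with $\Theta$ in the role of the mass of
the block. It mentions neither blocks nor partitions.

\begin{definition}\label{d:ext}
Let $K\geq2$. A \emph{$K$-extension} is a random vector
$(\Theta,X_1,\ldots,X_K)$, where $\Theta$ is a power of $2$ in
$[\frac12\min\pi,\,1]$, such that
\begin{itemize}
\item[(I)] each $X_i$ has law $\pi$, and $X_1,\ldots,X_K$ are exchangeable
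given $\Theta$, and
\item[(II)] $\Pr(X_K=x\mid\Theta,X_1,\ldots,X_{K-1})\leq\pi(x)/\Theta$ for all
$x\in\Omega$.
\end{itemize}
Its \emph{cost} for $P$ is $\tau+\E[\pi(X_1)/\Theta]$, where $\tau$ is the
total variation distance between $(X_1,X_2)$ and the stationary pair of $P$.
Let $e_K(P)$ be the least cost of a $K$-extension. \hfill$\diamond$
\end{definition}

Both conditions are linear in the joint law. Hence $e_K(P)$ is the value of a
linear program with $O(N^K\log(2/\min\pi))$ variables and constraints. Our main
result applies to every reversible chain.

\begin{theorem}\label{t:main}
For all $P$ and all $K\geq2$,
\begin{equation}\label{e:main}
\tfrac13\,e_K(P)\;\leq\;\dist(P)+h(P)\;\leq\;
15\,e_K(P)^{1/6}+\sqrt{\frac{\ln N}{2(K-1)}}\,.
\end{equation}
Furthermore,
\begin{equation}\label{e:mainkappa}
\dist(P)+h(P)\leq15\,\bigl(\kappa(P)\,(e_K(P)+1/K)\bigr)^{1/6}.
\end{equation}
\end{theorem}

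Therefore one linear program distinguishes $\dist(P)+h(P)\leq c\varepsilon^6$
from $\dist(P)+h(P)\geq\varepsilon$, where $c>0$ is an absolute constant. For
fixed $\varepsilon$ it has quasi-polynomial size, and it has polynomial size if
$\kappa(P)$ is bounded. In general $K$ cannot have smaller order than $\log N$
(Proposition~\ref{p:log}).

The difficulty in Theorem~\ref{t:main} is to produce partitions, and we do this
by way of a larger class of chains. Call $P$ an \emph{auxiliary-variable chain}
if there is a random variable $L$, taking finitely many values, such that $X$
and $Y$ are independent and identically distributed given $L$. These are the
data augmentation chains of~\cite{TW}. They are also the chains $RTR^*$ of the
transfer lemma~\cite[Lemma~3.1]{DGU} in which $T$ is a heat-bath chain. (In one
direction let $L$ be the block resampled by $T$, and in the other take $T=I$.)
Here the next label is drawn from a distribution which depends on the current
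state. We show that this freedom often adds almost nothing.

\begin{theorem}\label{t:aux}
Let $P$ be an auxiliary-variable chain with stationary pair $(X,Y)$. Then
\[ \dist(P)\leq15\,\eta^{1/8},\qquad\text{where}\quad
\eta=\E\min\Bigl\{1,\;P(X,X)\,\frac{\pi(Y)}{\pi(X)}\Bigr\}.\]
\end{theorem}

When $\pi$ is uniform, $\eta$ equals $h(P)$.

Single-site chains typically hold with constant probability, and for them
Theorem~\ref{t:main} says little. However, each of their other transitions is
unlikely, and in that situation we can treat exact membership. Write
$P^{(\delta)}=\delta I+(1-\delta)P$. Let $\delta(P)$ be the least
$\delta\in[0,1]$ for which $P^{(\delta)}$ is a heat-bath chain, and let
$\delta_K(P)$ be the least $\delta\in[0,1]$ for which
\begin{equation}\label{e:local}
P^{(\delta)}=\sum_{1\leq|B|\leq K}w(B)\,P_B\qquad\text{with all }w(B)\geq0.
\end{equation}
The sets in (\ref{e:local}) need not fit together into partitions, so
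$\delta_K(P)$ is the value of a linear program of size $N^{O(K)}$.

\begin{theorem}\label{t:steps}
For every $K\geq2$ there is a constant $p_K>0$ such that, if
$\kappa(P)\,P(x,y)\leq p_K$ for all $x\neq y$, then
\[ \delta_K(P)-\kappa(P)/K\;\leq\;\delta(P)\;\leq\;\delta_K(P)+1/K.\]
\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test can dispense with the
error terms, even for chains which seldom hold and have only unlikely
transitions.

\begin{theorem}\label{t:hard}
Let $\pi$ be uniform. It is NP-complete to decide whether a rational transition
matrix is a heat-bath chain. Moreover, there is a constant $c>0$ such that, for
each fixed integer $k\geq6$, it is NP-hard to distinguish $\dist(P)=0$ from
$\dist(P)\geq ck^{-4}$ among auxiliary-variable chains with all entries at most
$1/k$.
\end{theorem}

Section~\ref{s:remove} contains the main construction and the proof of
Theorem~\ref{t:aux}, and Section~\ref{s:apps} gives applications.
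Theorems~\ref{t:main} and~\ref{t:steps} are proved in Section~\ref{s:char}.
The negative results are in Section~\ref{s:limits}. We have not optimised the
exponents.

\subsection{Relation to earlier work}

Necessary conditions have long been known. Positivity of Gibbs samplers and
related chains appears in~\cite{LWK,RU,DGU}. A chain is an auxiliary-variable
chain precisely when the matrix $(\pi(x)P(x,y))$ is completely positive, which
is stronger than being nonnegative and positive semidefinite once
$N\geq5$~\cite{BS}. As for sufficient conditions, random spanning forests
express every normalised resolvent of a reversible chain as an average of block
resamplings~\cite{AG,PABT}. We know of no earlier general criterion. For
uniform $\pi$, the matrices $\sum_{B\in\Pi}P_B$ also occur in $k$-means
clustering~\cite{PW}. Membership is NP-hard for the related correlation
polytope~\cite{Pit} and completely positive cone~\cite{DG}. The instances in
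Theorem~\ref{t:hard} are all completely positive, so their hardness has a
different cause.

A characterisation of another kind is stated in~\cite[Theorem~4.7]{DGU}: a
reversible chain is a heat-bath chain if and only if it is a nonnegative
combination of stochastic idempotent matrices without zero columns. This needs
a correction.

\begin{remark}
Let $\Omega=U\cup V$, where $U$ and $V$ are disjoint triples. For $u\in U$ and
$v\in V$, take the blocks $\{v\}\cup(U\setminus\{u\})$ and
$\{u\}\cup(V\setminus\{v\})$. Resample within blocks, giving probability $3/4$
to $u$ and to $v$, and probability $1/8$ to each other state. The nine matrices
so obtained are stochastic and idempotent, with no zero columns. Their average
is symmetric and changes sides with probability $7/12$, so it has the
eigenvalue $-1/6$. Hence the theorem must require each summand to be reversible
with respect to $\pi$, as its proof implicitly does. With this hypothesis it
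describes the summands, but gives no way to tell whether they exist.
\end{remark}

Our proofs borrow several ideas. Assigning each point to the first random set
which contains it is the rounding rule of Kleinberg and Tardos~\cite{KT}. We
combine it with thinning and a rejection step, in order to control every
transition probability from both sides. The two finite de Finetti arguments in
Section~\ref{s:char} are those of Diaconis and Freedman~\cite{DF} and
of~\cite{RT,BH}. Theorem~\ref{t:steps} rests on the edge-colouring theorem of
Pippenger and Spencer~\cite{PS} and Kahn~\cite{Kahn}.

\section{Removing auxiliary variables}\label{s:remove}

Throughout this section $P$ is an auxiliary-variable chain with label $L$. Let
$\mu$ be the law of $L$, let $\nu_\ell$ be the law of $X$ given $L=\ell$, and
put $f_\ell=\nu_\ell/\pi$. Then
\begin{equation}\label{e:mixture}
\sum_\ell\mu(\ell)f_\ell(x)=1,\qquad
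P(x,y)=\pi(y)\sum_\ell\mu(\ell)f_\ell(x)f_\ell(y).
\end{equation}
We will imitate $\nu_\ell$ by restricting $\pi$ to a sparse random set, which
contains $x$ with probability proportional to $f_\ell(x)$. The hypothesis
(\ref{e:beta}) below allows this set to be sparse while still being much
heavier than any one of its states.

\begin{lemma}\label{l:key}
Let $\beta>0$. For each $\ell$, let $G_\ell$ be a subset of the support of
$\nu_\ell$ such that
\begin{equation}\label{e:beta}
f_\ell(x)\,\pi(y)\leq\beta\qquad\text{for all }x,y\in G_\ell.
\end{equation}
Put $g_\ell=f_\ell\one_{G_\ell}$ and
$\widetilde P(x,y)=\pi(y)\sum_\ell\mu(\ell)g_\ell(x)g_\ell(y)$. Then there is a
heat-bath chain $H$ with
\[ (1-9\beta^{1/4})\,\widetilde P(x,y)\leq H(x,y)\leq\widetilde P(x,y)
\qquad\text{for all }x\neq y.\]
\end{lemma}

\begin{proof}
We may assume that $9\beta^{1/4}<1$, since otherwise $H=I$ will do. Labels with
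$G_\ell=\emptyset$ are ignored. Put $\gamma=\sqrt\beta$,
$\theta_\ell=\gamma/\max g_\ell$ and $a_\ell=\theta_\ell g_\ell$. Then
\begin{equation}\label{e:three}
a_\ell\leq\gamma,\qquad \sum_z\pi(z)a_\ell(z)\leq\theta_\ell,\qquad
\pi(z)\leq\gamma\theta_\ell\quad\text{for }z\in G_\ell,
\end{equation}
where the last inequality is (\ref{e:beta}).

\emph{The partition.} Let \emph{offers} of type $\ell$ arrive on $(0,\infty)$
as a Poisson process of rate $\mu(\ell)/\theta_\ell$. An offer of type $\ell$
is a random set which contains each state $z$ with probability $a_\ell(z)$. All
of these choices are independent. By (\ref{e:mixture}), offers containing $x$
arrive at rate $\sum_\ell\mu(\ell)g_\ell(x)\leq1$. Add an independent Poisson
process of offers $\{x\}$ to make this rate exactly $1$. Offers containing two
given distinct states $x,y$ arrive at rate
\begin{equation}\label{e:pairrate}
\sum_\ell\mu(\ell)\,g_\ell(x)\,a_\ell(y)\leq\gamma.
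\end{equation}
Each state accepts the first offer which contains it. Suppose that $B$ is the
set of states which accept a given offer of type $\ell$, made at time $t$. Put
\[ m=m_\ell(t)=\theta_\ell\,e^{-(1-2\gamma)t}.\]
With probability $\min\{1,\pi(B)/m\}$, independently of everything else, make
$B$ a block. All states which are not placed in a block in this way become
singletons. Let $H$ be the heat-bath chain of the resulting random partition.

\emph{The upper bound.} Fix $x\neq y$. A state is \emph{free} at time $t$ if no
earlier offer contains it. Let $F_t$ be the event that $x$ and $y$ are both
free at time $t$. By (\ref{e:pairrate}),
\begin{equation}\label{e:free}
e^{-2t}\leq\Pr(F_t)\leq e^{-(2-\gamma)t}.
\end{equation}
On $F_t$, an offer of type $\ell$ at time $t$ which contains $x$ and $y$ is
accepted by a set of mass
\[ W=\pi(x)+\pi(y)+W',\qquad
W'=\sum_{z\neq x,y}\pi(z)\,\xi_z\,\one(z\text{ is free at time }t).\]
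Here the $\xi_z$ are Bernoulli variables with means $a_\ell(z)$, independent of
each other and of the earlier offers. This offer contributes
$\min\{1,W/m\}\,\pi(y)/W=\pi(y)/\max\{W,m\}$ to the transition probability.
Summing over offers with the Mecke equation~\cite[Theorem~4.1]{LP} gives
\begin{equation}\label{e:H}
H(x,y)=\pi(y)\sum_\ell\mu(\ell)g_\ell(x)g_\ell(y)\,J_\ell,
\end{equation}
where
\[ J_\ell=\int_0^\infty\Pr(F_t)\;
\E\Bigl[\frac{\theta_\ell}{\max\{W,m\}}\Bigm|F_t\Bigr]\,dt.\]
From (\ref{e:free}) and $\max\{W,m\}\geq m$ we obtain
$J_\ell\leq\int_0^\infty e^{-(1+\gamma)t}\,dt\leq1$. This proves the upper
bound.

\emph{The lower bound.} It is enough to show that $J_\ell\geq1-9\sqrt\gamma$
when $x,y\in G_\ell$. Condition on $F_t$. The offers before time $t$ which
avoid $x$ and $y$ keep their original law, and there are no others. By
(\ref{e:pairrate}), they contain a given state $z\neq x,y$ at rate at least
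$1-2\gamma$, and two given states at rate at most $\gamma$. So $z$ is free with
probability $q_z\leq e^{-(1-2\gamma)t}$, and distinct states $z,z'$ are both
free with probability at most $q_zq_{z'}e^{\gamma t}$. Using (\ref{e:three}),
the conditional mean and variance of $W'$ satisfy $\E W'\leq m$ and
\[ \Var W'\leq\sum_{z\neq x,y}\pi(z)^2a_\ell(z)q_z+(e^{\gamma t}-1)(\E W')^2
\leq\gamma\theta_\ell m+(e^{\gamma t}-1)m^2.\]
Now $\max\{W,m\}\leq m+2\gamma\theta_\ell+|W'-\E W'|$ and
$\theta_\ell\leq me^t$. Therefore
\[ \E\max\{W,m\}\leq m\,(1+r(t)),\qquad
r(t)=2\gamma e^t+\sqrt{\gamma e^t}+\sqrt{e^{\gamma t}-1}.\]
Apply Jensen's inequality, then (\ref{e:free}), and then the inequality
$1/(1+r)\geq1-\min\{1,r\}$, to get
\[ J_\ell\geq\int_0^\infty\frac{e^{-(1+2\gamma)t}}{1+r(t)}\,dt
\geq1-2\gamma-\int_0^\infty e^{-t}\min\{1,r(t)\}\,dt.\]
For $u\geq0$ we have $\min\{1,u\}\leq\sqrt u$ and $\min\{1,e^u-1\}\leq2u$.
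Hence
\[ \min\{1,r(t)\}\leq(1+\sqrt2)\sqrt\gamma\,e^{t/2}+\sqrt{2\gamma t},\]
and the last integral is at most $(2+3\sqrt2)\sqrt\gamma\leq7\sqrt\gamma$. Thus
$J_\ell\geq1-9\sqrt\gamma$, as needed.
\end{proof}

Next we choose the sets $G_\ell$.

\begin{corollary}\label{c:tv}
For every $\beta>0$,
\[ \dist(P)\leq9\beta^{1/4}+4\sqrt{\Pr\bigl(f_L(X)\,\pi(Y)>\beta\bigr)}\,.\]
\end{corollary}

\begin{proof}
Let $\varepsilon_\ell=\Pr(f_\ell(X)\pi(Y)>\beta\mid L=\ell)$. If
$\varepsilon_\ell=1$, take $G_\ell=\emptyset$. Otherwise let $u$ be the least
positive value of $f_\ell$ such that
$\nu_\ell(f_\ell>u)\leq\sqrt{\varepsilon_\ell}$. Then
$\nu_\ell(f_\ell\geq u)>\sqrt{\varepsilon_\ell}$. Conditional independence
gives
\[ \nu_\ell(f_\ell\geq u)\;\nu_\ell(\pi>\beta/u)\leq\varepsilon_\ell,\]
so $\nu_\ell(\pi>\beta/u)\leq\sqrt{\varepsilon_\ell}$. Take
$G_\ell=\{x:0<f_\ell(x)\leq u,\ \pi(x)\leq\beta/u\}$. In both cases
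(\ref{e:beta}) holds and $\nu_\ell(G_\ell)\geq1-2\sqrt{\varepsilon_\ell}$.

The chain $H$ of Lemma~\ref{l:key} is at most $P$ off the diagonal. Hence
\[ d(P,H)=\sum_{x\neq y}\pi(x)\bigl(P(x,y)-H(x,y)\bigr)
\leq9\beta^{1/4}+\Pr(X\notin G_L\text{ or }Y\notin G_L).\]
The last probability is at most
$4\,\E\sqrt{\varepsilon_L}\leq4\sqrt{\E\,\varepsilon_L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:aux}]
Note that $0<\eta\leq1$. Since $\Pr(L=\ell\mid X=x)=\mu(\ell)f_\ell(x)$,
equation (\ref{e:mixture}) shows that $\E[f_L(X)\mid X]=P(X,X)/\pi(X)$. By
Markov's inequality, each of the events
\[ f_L(X)>\eta^{-1/4}\,\frac{P(X,X)}{\pi(X)},\qquad
P(X,X)\,\frac{\pi(Y)}{\pi(X)}>\eta^{3/4}\]
has probability at most $\eta^{1/4}$. If neither occurs then
$f_L(X)\pi(Y)\leq\eta^{1/2}$. Corollary~\ref{c:tv} with $\beta=\eta^{1/2}$
gives $\dist(P)\leq(9+4\sqrt2)\eta^{1/8}$.
\end{proof}

\section{Applications of the construction}\label{s:apps}

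\subsection{Application: the Swendsen--Wang chain}

Consider the $q$-state Potts model, $q\geq2$, on a graph with $n$ vertices and
degrees at most $\Delta$, where $\Delta\geq1$. Its distribution is
$\pi(\sigma)\propto e^{J|E(\sigma)|}$, where $J>0$ and $E(\sigma)$ is the set
of monochromatic edges. From $\sigma$, the Swendsen--Wang chain forms a set $A$
by keeping each edge of $E(\sigma)$ independently with probability
$p=1-e^{-J}$. It then gives an independent uniform colour to each of the $c(A)$
resulting components. This is an auxiliary-variable chain with label
$A$~\cite{ES}, and it is the main example of the transfer lemma in~\cite{DGU}.

\begin{corollary}
There is a constant $c=c(J,\Delta)>0$ such that the Swendsen--Wang chain $P$
satisfies $\dist(P)\leq20\,e^{-cn}$.
\end{corollary}

\begin{proof}
Fix an independent set of at least $n/(\Delta+1)$ vertices. Given $\sigma$,
these vertices are isolated in $A$ independently, each with probability at
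least $e^{-J\Delta}$. With $\alpha=e^{-J\Delta}/(2\Delta+2)$, it follows that
\[ P(\sigma,\sigma)=\E\bigl[q^{-c(A)}\bigm|\sigma\bigr]
\leq\bigl(1-\tfrac12e^{-J\Delta}\bigr)^{n/(\Delta+1)}\leq e^{-\alpha n}.\]
Given $X$, the size of $A$ is binomial with parameters $|E(X)|\leq\Delta n/2$
and $p$. Also $(Y,A)$ has the same law as $(X,A)$. By Hoeffding's inequality,
both $p|E(X)|$ and $p|E(Y)|$ lie within $p\alpha n/(4J)$ of $|A|$, except with
probability at most $4e^{-\alpha'n}$, where
$\alpha'=p^2\alpha^2/(4J^2\Delta)$. When they do,
$\pi(Y)/\pi(X)\leq e^{\alpha n/2}$. So
$\eta\leq e^{-\alpha n/2}+4e^{-\alpha'n}$, and Theorem~\ref{t:aux} applies.
\end{proof}

Thus, at every temperature, there is a heat-bath chain on the colourings
themselves whose stationary trajectory can be coupled to agree with that of the
Swendsen--Wang chain for $e^{cn/2}$ steps, with probability $1-O(e^{-cn/2})$.
We do not know whether the Swendsen--Wang chain is always exactly a heat-bath
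chain.

\subsection{Application: two steps of an arbitrary symmetric chain}

Because Lemma~\ref{l:key} is entrywise, it also yields exact representations.

\begin{corollary}
Let $\pi$ be uniform, and let $Q$ be a doubly stochastic matrix, not
necessarily symmetric, with all entries at most $\beta$. Then
$\delta(QQ^T)\leq36\beta^{1/4}$.
\end{corollary}

\begin{proof}
First we show that a symmetric stochastic matrix $M$ with diagonal entries at
least $3/4$ is a heat-bath chain. The heat-bath chains form a closed set, so we
may assume that $DM$ is integral for some positive integer $D$. Join distinct
states $x,y$ by $2DM(x,y)$ parallel edges. All degrees are at most $D/2$, so
the edges can be properly coloured, greedily, with $D$ colours. A uniformly
chosen colour class, completed by singletons, is a random partition whose chain
is $M$.

Now let $P=QQ^T$ and $\delta=36\beta^{1/4}$, which we may assume to be less
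than $1$. Then (\ref{e:mixture}) holds with $\mu$ uniform on $\Omega$ and
$f_\ell(x)=NQ(x,\ell)$, and (\ref{e:beta}) holds on the whole support of
$\nu_\ell$. So there is a heat-bath chain $H$ with $(1-\delta/4)P\leq H\leq P$
off the diagonal. The matrix $M=I+\frac{1-\delta}{\delta}(P-H)$ is of the kind
just considered, and $P^{(\delta)}=(1-\delta)H+\delta M$.
\end{proof}

For example, take two steps of the simple random walk on any $k$-regular graph,
and make the result lazy with probability $\min\{1,36k^{-1/4}\}$. The chain
obtained is exactly a heat-bath chain.

\section{Characterising heat-bath chains}\label{s:char}

\subsection{Chains which seldom hold}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For the lower bound, let $H$ be a heat-bath chain with $d(P,H)=\dist(P)$. Draw
its partition, choose a block $B$ with probability $\pi(B)$, and draw
$X_1,\ldots,X_K$ independently from $\pi$ conditioned on $B$. Let $\Theta$ be
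the power of $2$ in $(\pi(B)/2,\pi(B)]$. This is a $K$-extension, and
$(X_1,X_2)$ is the stationary pair of $H$. Moreover
\[ \E[\pi(X_1)/\Theta]\leq2\,\E[\pi(X_1)/\pi(B)]=2h(H)\leq2h(P)+2\dist(P).\]
Hence $e_K(P)\leq3\dist(P)+2h(P)$.

For the upper bounds, take a $K$-extension of least cost $e=\tau+a$, where
$a=\E[\pi(X_1)/\Theta]>0$. We may assume that $e\leq1$, as both bounds are
trivial otherwise. Conditions (I) and (II) give
\begin{equation}\label{e:hold}
\Pr(X_1=X_2)=\Pr(X_1=X_K)\leq a,\qquad\text{so}\qquad h(P)\leq e.
\end{equation}

By the chain rule for mutual information,
\[ \sum_{j=0}^{K-2}I(X_K;X_{j+1}\mid\Theta,X_1,\ldots,X_j)\leq\ln N.\]
Choose $j$ for which the summand is at most $(\ln N)/(K-1)$, and put
$L=(\Theta,X_1,\ldots,X_j)$. Given $L$, the states $X_{j+1}$ and $X_K$ have a
common law $\nu_L$. Let $Q$ be the auxiliary-variable chain whose stationary
pair $(X,Y)$ consists of two independent draws from $\nu_L$. Since
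$(X_{j+1},X_K)$ has the law of $(X_1,X_2)$, the inequalities of Pinsker and
Jensen show that
\[ d(P,Q)\leq\tau+\sqrt{\frac{\ln N}{2(K-1)}}\,.\]
Condition (II) implies that $f_L\leq1/\Theta$, and $(\Theta,Y)$ has the law of
$(\Theta,X_1)$. So $\Pr(f_L(X)\pi(Y)>\beta)\leq a/\beta$. Corollary~\ref{c:tv}
with $\beta=a^{2/3}$ gives $\dist(Q)\leq13a^{1/6}$. Together with
(\ref{e:hold}), this proves (\ref{e:main}).

For (\ref{e:mainkappa}), write $\kappa=\kappa(P)$ and $s=e+1/K$. We may assume
that $\kappa s\leq1$. This time let $L=(X_1,\ldots,X_K)$, let $\nu_L$ be the
empirical distribution of $L$, and define $Q$ and $(X,Y)$ from $\nu_L$ as
before. The law of $(X,Y)$ is a mixture of those of $(X_1,X_1)$ and
$(X_1,X_2)$, with weights $1/K$ and $1-1/K$. Hence
$d(P,Q)\leq\tau+1/K$, and
\[ \E\,\nu_L(X)=\Pr(X=Y)\leq a+1/K,\qquad
\Pr\bigl(\pi(Y)>\kappa\pi(X)\bigr)\leq\tau.\]
As $f_L(X)\pi(Y)=\nu_L(X)\,\pi(Y)/\pi(X)$, for $\beta\leq1$ we obtain
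\[ \Pr\bigl(f_L(X)\pi(Y)>\beta\bigr)\leq\tau+\kappa(a+1/K)/\beta
\leq\kappa s/\beta.\]
Taking $\beta=(\kappa s)^{2/3}$ in Corollary~\ref{c:tv} gives
$\dist(Q)\leq13(\kappa s)^{1/6}$, and (\ref{e:mainkappa}) follows from
(\ref{e:hold}).
\end{proof}

\begin{remark}
The proof of (\ref{e:mainkappa}) uses $\Theta$ only to bound $\Pr(X_1=X_2)$.
Consider a sequence of chains with $\kappa(P)$ bounded and $h(P)\to0$. Then
$\dist(P)\to0$ if and only if, for each fixed $K$, the stationary pair is
within distance $o(1)$ of the first two terms of an exchangeable sequence of
length $K$ with marginals $\pi$.
\end{remark}

\subsection{Chains with unlikely transitions}

We use the following theorem of Kahn~\cite{Kahn}, which extends that of
Pippenger and Spencer~\cite{PS}. For all $K$ and $\varepsilon>0$ there is
$\gamma>0$ with this property, for all large $D$. If the edges of a hypergraph
have size at most $K$, each vertex is in at most $D$ edges, and each pair of
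vertices is in at most $\gamma D$ edges, then the edges can be partitioned into
at most $(1+\varepsilon)D$ matchings. Repeated edges are allowed, as one sees
by adding a new vertex to each edge.

\begin{proof}[Proof of Theorem~\ref{t:steps}]
Write $\kappa=\kappa(P)$. Suppose that $P^{(\delta)}=\sum_Bw(B)P_B$ with
$w\geq0$. Row sums show that $\sum_{B\ni x}w(B)=1$ for all $x$. If $w(B)>0$
then $P$ has a transition between any two distinct states of $B$, and so
\begin{equation}\label{e:flat}
\frac1{\kappa|B|}\leq\frac{\pi(x)}{\pi(B)}\leq\frac{\kappa}{|B|}
\qquad\text{for all }x\in B.
\end{equation}

First take $\delta=\delta(P)$, and let $w(B)$ be the probability that $B$ is a
block. Whenever $w(B)>0$ and $b=|B|>K$, replace $P_B$ by
\[ \binom{b-2}{K-2}^{-1}\sum_{C\subseteq B,\ |C|=K}\frac{\pi(C)}{\pi(B)}\,P_C.\]
This matrix agrees with $P_B$ off the diagonal. Its diagonal entry at $x\in B$
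is $\frac{b-1}{K-1}\,\pi(x)/\pi(B)$, which is at most $\kappa/(K-1)$ by
(\ref{e:flat}). After these replacements, every row of the sum has total at
most $1+\kappa/(K-1)$. Multiply the sum by
$\lambda=(K-1)/(K-1+\kappa)\geq1-\kappa/K$, and add multiples of the matrices
$P_{\{x\}}$ to make it stochastic. The result has the form (\ref{e:local}), and
equals $\lambda(1-\delta)P$ off the diagonal. Hence
$\delta_K(P)\leq\delta(P)+\kappa/K$.

Now take $\delta=\delta_K(P)$, with $w$ as in (\ref{e:local}). Let $\gamma$ be
given by Kahn's theorem for $\varepsilon=1/K$, and put $p_K=\gamma/K$. By
(\ref{e:flat}), for $x\neq y$ we have
\[ \sum_{B\ni x,y}w(B)\leq\kappa K\,P(x,y)\leq\gamma.\]
Form the hypergraph with $\lfloor Dw(B)\rfloor$ copies of each set $B$ of size
at least $2$. For large $D$ its edges can be partitioned into
$\lfloor(1+1/K)D\rfloor$ matchings, some possibly empty. A uniformly chosen one
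contains $B$ with probability
$\lfloor Dw(B)\rfloor/\lfloor(1+1/K)D\rfloor$, which is at least $(1-1/K)w(B)$
when $D$ is large. Discard sets at random so that equality holds for every $B$,
and complete the matching to a partition with singletons. The resulting
heat-bath chain equals $(1-1/K)(1-\delta)P$ off the diagonal. Hence
$\delta(P)\leq\delta_K(P)+1/K$.
\end{proof}

\section{Limits to characterisation}\label{s:limits}

\subsection{Nonnegative eigenvalues are far from sufficient}

Every reversible chain $P$ is within distance $1/2$ of an auxiliary-variable
chain, namely $(I+P)/2$. (Take the stationary pair of $P$ as the label, and
draw from its two entries uniformly.) Nonnegative eigenvalues guarantee nothing
better.

\begin{proposition}\label{p:psd}
For every $\varepsilon>0$ there is a symmetric chain $P$, with no negative
eigenvalues and $h(P)\leq\varepsilon$, which has distance at least
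$1/2-\varepsilon$ from every auxiliary-variable chain. In particular,
$\dist(P)\geq1/2-\varepsilon$.
\end{proposition}

\begin{proof}
For arbitrarily large $k$ there is a triangle-free $k$-regular graph whose
adjacency matrix $A$ has no eigenvalue below $-2\sqrt k$~\cite{LPS}. Let
$P=(A+2\sqrt k\,I)/(k+2\sqrt k)$. Its stationary pair is an edge with
probability at least $1-2/\sqrt k$. On the other hand, two independent draws
from one distribution form an edge of a triangle-free graph with probability at
most $1/2$, by the Motzkin--Straus theorem~\cite{MS}.
\end{proof}

\subsection{Extensions of logarithmic length are needed}

\begin{proposition}\label{p:log}
There is a sequence of reversible chains, with $N\to\infty$, for which
$\dist(P)\geq1/12-o(1)$, while $e_K(P)\to0$ for some
$K\sim\frac18\log_2N$.
\end{proposition}

\begin{proof}
Let $r=4K$, with $K\to\infty$. There are $M=2^{r/2}$ \emph{heavy} states. The
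\emph{light} states are the nonzero vectors of $\mathbb F_2^{2r}$, which
carries a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. Let $\pi$
spread mass $1/2$ evenly over each kind of state.

Declare each of $X_1,\ldots,X_K$ heavy or light by an independent fair coin.
Choose the heavy terms independently and uniformly. Let the light terms be a
uniform sequence of linearly independent, pairwise orthogonal vectors. The
whole sequence is exchangeable with marginals $\pi$. Let $P$ be the chain with
stationary pair $(X_1,X_2)$.

Any $j<K$ light terms can be continued in exactly
$2^{2r-j}-2^j\geq2^{2r-K}$ ways. So (II) holds with $\Theta=2^{-K}$, and
$e_K(P)\leq2^K/M=2^{-K}$.

Define $\phi(x,y)$ to be $0$ if both states are heavy, $1$ if exactly one is
heavy, and $\frac12(-1)^{\langle x,y\rangle}$ if both are light. Then
$\E\phi(X_1,X_2)=5/8$. Let $\nu$ be $\pi$ conditioned on a set $B$. If $B$ has
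no heavy state, the mean of $\phi$ under $\nu\times\nu$ is at most $1/2$. If it
has one, then $\nu(x)\leq M/(4^r-1)$ for every light $x$. The matrix
$((-1)^{\langle x,y\rangle})$ is a submatrix of a Hadamard matrix of order
$4^r$, so it has norm at most $2^r$. In this case the mean is therefore at most
\[ \frac12+2^{r-1}\sum_{x\text{ light}}\nu(x)^2
\leq\frac12+\frac{2^{r-1}M}{4^r-1}=\frac12+o(1).\]
So $\phi$ has mean at most $1/2+o(1)$ for the stationary pair of any heat-bath
chain. Since $-1/2\leq\phi\leq1$, we conclude that $\dist(P)\geq1/12-o(1)$.
\end{proof}

The same chains show that the factor $\kappa(P)$ cannot be removed from
(\ref{e:mainkappa}). The proposition concerns our linear program only, and we
do not know whether another algorithm can avoid quasi-polynomial time.

\subsection{Exact recognition}

Let $F=(V,E)$ be a graph with no isolated vertices, and let $k\geq4$ exceed its
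maximum degree. We build a state space, with uniform $\pi$, from three kinds of
states. These are a \emph{link} $(e,i)$ for each $e\in E$ and colour
$i\in\{1,2,3\}$, a set $S_v$ of $k-\deg(v)$ states for each $v\in V$, and a set
$S_e$ of $k-1$ states for each $e\in E$. The \emph{tiles} are the sets
\[ T_{v,i}=S_v\cup\{(e,i):v\in e\},\qquad T_{e,i}=S_e\cup\{(e,i)\}.\]
Each tile has $k$ states, and each state lies in three tiles. Hence
$P=\frac13\sum_TP_T$ is a symmetric transition matrix. Its entries are at most
$1/k$, with equality on the diagonal, and it is an auxiliary-variable chain
whose label is the tile. Call two distinct states \emph{adjacent} if they share
a tile.

\begin{lemma}\label{l:tiles}
Every set of at least $k$ pairwise adjacent states is a tile. The partitions of
$\Omega$ into tiles correspond bijectively to the proper $3$-colourings $\chi$
of $F$, with $T_{v,i}$ used if and only if $\chi(v)=i$.
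\end{lemma}

\begin{proof}
Adjacent links have the same colour. So a set of pairwise adjacent states which
meets $S_v$ lies in some $T_{v,i}$, and one which meets $S_e$ lies in some
$T_{e,i}$. If the set consists of links only, then their edges form a star or a
triangle, and there are fewer than $k$ of them.

A partition into tiles uses exactly one $T_{v,i}$ for each $v$, and tiles of
the same colour at the two ends of an edge intersect. So it defines a proper
colouring. Conversely, a proper colouring leaves exactly one link $(e,i)$
uncovered for each edge $e$, and the tiles $T_{e,i}$ of these links complete
the partition in the only possible way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
By Carath\'eodory's theorem, a heat-bath chain needs at most $N^2+1$
partitions. Given these, the weights can be found by linear programming. So the
problem is in NP.

There is a constant $\alpha>0$ such that it is NP-hard to distinguish
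$3$-colourable $5$-regular graphs from $5$-regular graphs in which every
$3$-colouring has at least $\alpha|E|$ monochromatic edges~\cite{FHKS}. Apply
the construction to a $5$-regular graph, with $k\geq6$, and note that
$N\leq2k|E|$.

If $F$ has a proper $3$-colouring, then the three cyclic shifts of the colours
give three partitions which together use each tile once. Hence $P$ is a
heat-bath chain.

Conversely, let $H$ be a heat-bath chain with $d(P,H)=\varepsilon$. Let $B$ be
the block of its random partition which contains an independent uniform state.
Let $a$ be the probability that $|B|\geq k$ and $B$ is not a tile, and let $b$
be the probability that $|B|<k$. On the first event, at least a fraction
$1/(18k^2)$ of the ordered pairs in $B$ are distinct and nonadjacent. This
follows from Lemma~\ref{l:tiles} if $|B|\leq6k$, and otherwise from the fact
that the tiles through any state cover at most $3k$ states. Since $P$ has no
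transitions between such pairs, $a\leq18k^2\varepsilon$. Next,
\[ \frac1k+\varepsilon\geq h(H)=\E\,\frac1{|B|}
\geq\frac b{k-1}+\frac{1-a-b}k\geq\frac1k+\frac b{k^2}-\frac ak.\]
So $b\leq k^2\varepsilon+ka$, and $a+b\leq23k^3\varepsilon$.

Hence there is a partition in which at most $23k^3\varepsilon N$ states lie in
blocks other than tiles. Give $v$ the colour $i$ if $T_{v,i}$ is a block of
this partition. No edge between vertices coloured in this way is monochromatic.
For each remaining vertex $v$, no state of $S_v$ lies in a block which is a
tile. So at most $23k^3\varepsilon N$ vertices remain, and colouring them
arbitrarily creates at most $230k^4\varepsilon|E|$ monochromatic edges. The
theorem follows with $c=\alpha/230$.
\end{proof}

Nonnegativity of the eigenvalues is a single semidefinite constraint. Our last
result shows, with no complexity assumption, that it cannot be strengthened to
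a small semidefinite description. A \emph{semidefinite lift of size $s$} of a
convex set expresses it as a linear image of an affine section of the cone of
$s\times s$ positive semidefinite matrices.

\begin{corollary}
There is a constant $c>0$ such that, for all large $N$, every semidefinite lift
of the set of heat-bath chains on $N$ states with uniform $\pi$ has size at
least $\exp(N^c)$.
\end{corollary}

\begin{proof}
Lee, Raghavendra and Steurer~\cite{LRS} proved that every semidefinite lift of
$\operatorname{conv}\{xx^T:x\in\{0,1\}^n\}$ has size $\exp(n^{\Omega(1)})$.
Lifts pass to faces and linear images, so it suffices to obtain this polytope
from the heat-bath chains on $n^{O(1)}$ states by these operations. Surplus
states can be ignored, since requiring $H(x,x)=1$ for each of them defines a
face.

Carry out the construction for a graph $F$, with $k=|V|+3$. The heat-bath
chains with no transitions between distinct nonadjacent states form a face. By
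Lemma~\ref{l:tiles}, the trace is at least $N/k$ on this face, with equality
precisely when only tiles are used. So the averages of partitions into tiles
also form a face. For such a partition, with colouring $\chi$ and chain $H$, we
have $k\,H(x,(e,i))=\one(\chi(v)=i)$ whenever $x\in S_v$ and $v\in e$.

Finally, let $F$ come from the standard reduction of 3-satisfiability to
$3$-colouring~\cite{GJS}, applied to a formula which states that
$z_{ij}=x_i\wedge x_j$ for all $i,j\leq n$. Fixing the colours of the reference
triangle of $F$ defines a further face. The assignments encoded by its
colourings are exactly the satisfying ones, so it projects onto the required
polytope.
\end{proof}

\end{document}
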